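# Separating Network-Mediated Effects from Homophilous Confounding with a Single Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent position in a social network can confound a treatment, mediate it, or do both. Existing single-network methods require the analyst to choose one role in advance. We show that this choice is unnecessary when some ties predate the treatment, even if no tie is dated and the share $a$ of old ties is unknown. Under positivity and a geometric condition on the latent space, one network identifies the joint law of positions before and after treatment, up to time reversal. Outcomes fix the direction of time. This identifies the natural indirect effect for kernels of any rank, with no model for selection, the mediator or the outcome. Under a linear outcome model, we give a closed-form estimator and confidence intervals that remain valid at sufficiently large constant degree. With $n$ nodes, the minimax rate is $1/(a\sqrt n)$ once the degree exceeds a constant multiple of $a^{-2}$. As $a\to0$, this degree requirement is sharp up to constants.

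## 1 Introduction

People tend to befriend those who resemble them, often in ways that go unrecorded. Shalizi and Thomas (2011) explained how this latent homophily confounds causal inference on networks. A common remedy is to estimate a latent position for each node and adjust for it (Veitch et al., 2019; McFowland and Shalizi, 2023).

Hayes, Fredrickson and Levin (2025) showed that this remedy can itself cause bias. If treatment changes a person's social position, then position is a mediator, and adjusting for it removes part of the effect. They developed principal components network regression for this case. The same regression coefficient is the total effect if position is a confounder, and only the direct effect if it is a mediator. Their two causal diagrams fit the same data, so the choice has to come from outside knowledge.

For treatments such as sex or race, time order makes the choice. For enrolling in a program or adopting a product, it does not. Friends influence who takes up the treatment, and the treatment then changes who is friends with whom, so neither diagram is correct. Our starting point is that a position which influenced treatment must have existed before treatment. It was already generating ties, and some of those ties will usually survive until the network is recorded.

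We make two contributions. First, we prove that the surviving ties suffice to separate mediation from confounding (Theorem 1). The analyst does not need to know which ties are old, or how many. The result is nonparametric, and it allows the positions of untreated people to drift.

Second, we determine the statistical cost of this separation under a linear outcome model. The share of old ties is the squared sine of an angle that can be read off a network regression. The indirect effect is then a corrected product of coefficients (Proposition 2). We construct an estimator with error of order $1/(a\sqrt n)$, give confidence intervals, and prove matching lower bounds (Theorems 2–4). For fixed $a$, a large constant degree is enough. By comparison, the theory for least squares on spectral embeddings requires degree beyond $\sqrt n$ when the target involves the true positions (Hayes et al., 2025; Li and Lunde, 2026).

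Several lines of research are related. Network change is usually disentangled from its causes by observing several waves (Steglich et al., 2010; Comola and Prina, 2021). Recent single-network work treats mediation under confounding through covariates (Wu and Xiao, 2026), or gives sensitivity bounds for contagion under latent homophily (Clark, 2026). Persistent ties are standard in dynamic blockmodels, where Barucca et al. (2018) observed that a snapshot reflects past communities. Vallès-Català et al. (2016) fit blockmodels to networks that aggregate unlabeled layers. We know of no earlier result that identifies the mediating and confounding parts of latent homophily from one undated network.

We also borrow some tools. Separating dependent sources through a product support is the idea of bounded component analysis (Cruces, 2010), and it appears in representation learning (Ahuja et al., 2023; Roth et al., 2023). Our version rests on the classical fact that $L$-projections commute (Cunningham, 1960; Harmand et al., 1993). Our estimator combines out-of-sample embedding (Levin et al., 2021) with the use of a repeated measurement as an instrument (Fuller, 1987).

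### Notation

We write $|\cdot|$ for the Euclidean or Hilbert norm, $\|\cdot\|$ for the spectral norm, and $\sigma_d$ for the $d$-th largest singular value. The constant $c>0$ may change from line to line. It and the constants hidden in $\lesssim$ depend only on the quantities $B,d,p$ of Assumption 4.

## 2 The Causal Structure of Confounding and Mediation in Latent Spaces

### 2.1 Motivating Example: Students Who Change Friend Groups

A school has two friend groups. Students in the same group are tied with probability $\rho$, and students in different groups are not tied. Some students join a sports program, which moves them from the first group to the second. By the time of the survey, a fraction $1-a$ of all pairs have reconsidered their relationship.

A mover is tied to members of the two groups with probabilities $\rho a$ and $\rho(1-a)$. The same holds for a student who has always had mixed membership $(a,1-a)$. So it might seem that the program merely attracted students who were between groups.

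Ties among participants distinguish the two accounts. Two movers shared a group in both periods, so they are tied with probability $\rho$. Two students of mixed membership are tied with the smaller probability $\rho\{a^2+(1-a)^2\}$.

The network cannot show the direction of the move, since the reverse move with $a$ replaced by $1-a$ gives the same probabilities. Outcomes can, if students behave like their current group.

### 2.2 Causal Mediation with Persistent Ties

Node $i$ has covariates $C_i$, a baseline position $U_i$ and a treatment $T_i\in\{0,1\}$. It has potential positions $X_i(0),X_i(1)$ and potential outcomes $Y_i(t,x)$. These node variables are i.i.d. across nodes. The current position is $X_i=X_i(T_i)$, and the outcome is $Y_i=Y_i(T_i,X_i)$. We observe $(C_i,T_i,Y_i)_{i\le n}$ and one adjacency matrix $A$.

Positions lie in the unit ball of a separable Hilbert space $\mathcal H$ and have nonnegative inner products. Taking $\mathcal H=\mathbb R^d$ gives random dot product graphs. Infinite-dimensional $\mathcal H$ covers every continuous positive semi-definite graphon on a compact metric space.

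**Definition 1.** The natural direct and indirect effects on the treated are
$$\psi_{\rm nde}=E[Y(1,X(0))-Y(0,X(0))\mid T=1],$$
$$\psi_{\rm nie}=E[Y(1,X(1))-Y(1,X(0))\mid T=1].$$

**Assumption 1 (Persistent ties).** Given all node variables, the $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$$P_{ij}=\rho\,\{a\langle U_i,U_j\rangle+(1-a)\langle X_i,X_j\rangle\}.$$
Here $\rho\in(0,1]$, and the persistence $a\in(0,1)$ is unknown.

This is the law of a network drawn from the baseline positions, in which each pair is redrawn after treatment with probability $1-a$. It is a dot product graph with latent positions
$$Z_i=(\sqrt a\,U_i,\ \sqrt{1-a}\,X_i).$$
The network determines the $Z_i$ only up to a rotation, which mixes the two blocks.

**Assumption 2 (Outcomes depend on current position).** Given $C$, the family $\{Y(t,x)\}$ is independent of $(U,T,X(0),X(1))$. The function $\mu(t,x,C)=E[Y(t,x)\mid C]$ is bounded.

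The confounding path $T\leftarrow U\to X\to Y$ and the mediating path $T\to X\to Y$ may both be present. If $X(0)=X(1)=U$, we recover the confounding diagram of Hayes et al. (2025). If $a=0$ and treatment is ignorable given $C$, we recover their mediation diagram.

**Remark 1 (Some persistence is necessary).** If $a=0$, the data depend only on the law of $(C,T,X,Y)$. This law can be generated by drawing $X$ before $T$, which makes $\psi_{\rm nie}=0$. It can equally be generated by drawing $T$ before $X$, which attributes all of their conditional association to mediation.

### 2.3 Non-Parametric Identification

We take the usual ignorability and positivity conditions and add the unobserved baseline position to the controls.

**Assumption 3 (Latent ignorability and positivity).**

1. $(X(0),X(1))$ is independent of $T$ given $(U,C)$, and $0<P(T=1\mid U,C)<1$.
2. $U$ and $X$ have the same compact support $\mathcal X$.
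3. Let $F$ be the law of $X$. The law of $X$ given $(U,C,T=1)$ has the same null sets as $F$. The law of $X$ given $(C,T=0)$ is absolutely continuous with respect to $F$.

Untreated nodes may stay where they are, or they may drift.

**Definition 2.** A set with at least two points is *irreducible* if it cannot be written as $\mathcal X_1+\mathcal X_2$, where each summand has at least two points and $\mathcal X_1-\mathcal X_1$ is orthogonal to $\mathcal X_2-\mathcal X_2$.

**Example 1.** A reducible set contains the corners of a rectangle. Hence the latent spaces of full-rank blockmodels, with or without degree correction, are irreducible. So are those of strictly positive definite kernels, such as the Gaussian kernel. The convex hull of a reducible set is a product, so simplices and balls are irreducible too.

Two models with the same $\rho$ are *observationally equivalent* if they give the observed data the same law for every $n$. Primes refer to the second model.

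**Theorem 1.** *Let two observationally equivalent models satisfy Assumptions 1 and 3, and let $\mathcal X$ be irreducible.*

*(a) There are distance-preserving affine maps $f,g$ for which one of the following holds:*

- *$a'=a$, and $(C',T',Y',U',X')$ has the law of $(C,T,Y,f(U),g(X))$;*
- *$a'=1-a$, and $(C',T',Y',U',X')$ has the law of $(C,T,Y,f(X),g(U))$.*

*(b) If both models also satisfy Assumption 2, then $\psi_{\rm nie}'=\psi_{\rm nie}$. If moreover $E[Y\mid T=1,C,X]$ is not a function of $C$ alone, then the first alternative holds and $\psi_{\rm nde}'=\psi_{\rm nde}$.*

Part (a) makes no assumption about outcomes. Knowing that $a<1/2$, or that $a>1/2$, also rules out the reversal. The proof, in Appendix A, leads to a rule for rotating an embedding.

**Corollary 1.** *Fix a model satisfying Assumptions 1 and 3, with $\mathcal X$ irreducible and affinely spanning $\mathcal H=\mathbb R^d$. Suppose that $\max_i|\hat Z_i-Q_nZ_i|\to0$ in probability for some orthogonal matrices $Q_n$. Let $\hat\Pi$ minimize*
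$$\max_{i,j}\min_k|\hat\Pi\hat Z_i+(I-\hat\Pi)\hat Z_j-\hat Z_k|$$
*over orthogonal projections of rank $d$. Let $\Pi$ be the projection onto the first block of $Z$. Then the distance from $Q_n^\top\hat\Pi Q_n$ to $\{\Pi,I-\Pi\}$ tends to zero in probability.*

The adjacency spectral embedding has the required accuracy when degrees grow like a large power of $\log n$ (Rubin-Delanchy et al., 2022). Both positions of every node are then recovered, up to the symmetries in Theorem 1(a).

If positions change only through treatment, there is a simple criterion for whether they change at all. It needs neither irreducibility nor outcomes.

**Proposition 1.** *Let Assumption 1 hold, with $X(0)=U$ and $0<P(T=1\mid U)<1$. Then $X=U$ almost surely if and only if $Z$ lies almost surely in the closed span of the support of $Z$ given $T=0$.*

In finite dimensions, treatment therefore moves people exactly when the whole network has higher latent rank than its untreated subnetwork.

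### 2.4 Semi-Parametric Latent Space Structure

Theorem 1 relies on supports, which are hard to estimate in sparse networks. With the linear outcome model of Hayes et al. (2025), second moments suffice. We replace Assumption 3 by a parallel trends condition, and we still need no model for $X(1)$.

**Assumption 4 (Linear outcomes and parallel trends).** We have $\mathcal H=\mathbb R^d$ and $C\in\mathbb R^p$, and the following hold for a constant $B\ge3$.

1. $\mu(t,x,C)=\beta_0+t\beta_t+C^\top\beta_c+x^\top\beta_x$.
2. $E[X(0)-U\mid T,C]$ is constant.
3. One of the following holds, and the analyst knows which.
   - *Stable positions:* $X(0)=U$ and $\operatorname{Cov}(U\mid T=0)\succeq I/B$.
   - *Informative covariates:* $\sigma_d\{\operatorname{Cov}(U,C\mid T=0)\}\ge1/B$.
4. $\operatorname{Cov}\{(C,U,X)\mid T=1\}\succeq I/B$ and $1/B\le P(T=1)\le1-1/B$.
5. $|\beta_x|\ge1/B$, and $|\beta|$, $|C|$ and $EY^4$ are at most $B$.

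With stable positions, condition 4 requires treatment to move different people differently. With informative covariates, drift can supply this variation, so constant and zero effects on position are allowed.

We state the formula in arbitrary coordinates. Put $\xi=(U,X)$ and $J=\operatorname{diag}(aI_d,(1-a)I_d)$. For any invertible matrix $L$, let $z=L\xi$ and define:

- $G=L^{-\top}JL^{-1}$, so that $P_{ij}=\rho z_i^\top Gz_j$;
- $b$, the coefficient of $z$ in the regression of $Y$ on $(1,T,C,z)$;
- $m=E[z\mid T=1]-E[z\mid T=0]$;
- $N$, a basis matrix for the column space of $\operatorname{Cov}(z\mid T=0)$ under stable positions, or of $\operatorname{Cov}(z,C\mid T=0)$ under informative covariates;
- $\Gamma=N(N^\top GN)^{-1}N^\top$.

**Proposition 2.** *Under Assumptions 1, 2 and 4,*
$$a=1-\frac{b^\top\Gamma b}{b^\top G^{-1}b},\qquad \psi_{\rm nie}=\frac{b^\top(I-\Gamma G)m}{a},\qquad \psi_{\rm nde}=\beta_t.\tag{1}$$

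**Remark 2.** In the coordinates of the adjacency spectral embedding, $G=I$. Then $a$ is the squared sine of the angle between $b$ and the span of $N$. Without covariates, the usual product of coefficients is
$$b^\top m=\psi_{\rm nie}+\beta_x^\top\{E[U\mid T=1]-E[U\mid T=0]\}.$$
A mediation analysis counts both terms as causal, and a confounder adjustment counts neither. Formula (1) separates them.

## 3 Estimation Theory for Network Regression with Persistent Ties

### 3.1 Instrumented Principal Components Network Regression

Let $\Delta=n\rho$, which is the order of the average degree. Embeddings stay noisy when $\Delta$ is bounded. We therefore embed each node twice, using disjoint sets of ties, and use one embedding as an instrument for the other.

**Definition 3 (Split embeddings).** Fix disjoint pilot sets $S,S'$ of $n_0=\lfloor n/3\rfloor$ nodes each, and let $\mathcal I$ be the remaining nodes. In the subgraph on $S$, delete all edges at nodes of degree above $2\Delta$. Let the diagonal matrix $\hat\Lambda$ hold the $2d$ largest eigenvalues of the resulting adjacency matrix, and let $\hat O$ hold orthonormal eigenvectors. For $i\in\mathcal I$, set
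$$\zeta_i=\sqrt{n_0}\,\hat\Lambda^{-1}\hat O^\top(A_{ij})_{j\in S}.$$
Define $\zeta_i'$ in the same way from $S'$.

**Definition 4 (Causal point estimators).** All averages below are over $\mathcal I$.

1. With $D_i=(1,T_i,C_i,\zeta_i)$ and $D_i'=(1,T_i,C_i,\zeta_i')$, let
$$(\hat\beta_0,\hat\beta_t,\hat\beta_c,\hat b)=\Big(\sum_iD_i'D_i^\top\Big)^{-1}\sum_iD_i'Y_i.$$
2. Let $\hat M$ be the average of $\zeta_i'\zeta_i^\top$. Let $\hat H$ be the average of $\rho^{-1}A_{ij}\zeta_i'\zeta_j'^\top$ over $i\ne j$. Put $\hat G=\hat M^{-1}\hat H\hat M^{-\top}$.
3. Let $\hat m$ be the mean of $\zeta_i$ among treated nodes minus its mean among untreated nodes.
4. Among untreated nodes, form the sample covariance of $\zeta_i$ with $\zeta_i'$ (stable positions) or with $C_i$ (informative covariates). Let $\hat N$ hold its $d$ leading left singular vectors.

Substitute these quantities into (1), and truncate the effects to $[-3B,3B]$ to obtain $\hat\psi_{\rm nie}$ and $\hat\psi_{\rm nde}$. An undefined estimate is set to zero.

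The estimators do not use $a$. The factor $\rho^{-1}$ cancels in (1), so $\Delta$ enters only through the deletion step.

For $0<a_0\le1/2$, let $\mathcal P(a_0)$ be the class of models satisfying Assumptions 1, 2 and 4 with $a_0\le a\le1-1/B$. Both $a_0$ and $\Delta$ may depend on $n$.

**Theorem 2.** *There is a constant $K=K(B,d,p)$ such that, if $a_0^2\Delta\ge K$, then*
$$\sup_{\mathcal P(a_0)}E(\hat\psi_{\rm nie}-\psi_{\rm nie})^2\lesssim\frac1{a_0^2n},\qquad\sup_{\mathcal P(a_0)}E(\hat\psi_{\rm nde}-\psi_{\rm nde})^2\lesssim\frac1n.$$

For inference we use batches, following Ibragimov and Müller (2010). Fix $k\ge2$ and take $k$ disjoint subsets of $\mathcal I$, each of size $\lfloor|\mathcal I|/k\rfloor$. Apply Definition 4 within each, keeping the same pilots. Let $\bar\psi$ and $\hat s$ be the sample mean and standard deviation of the $k$ estimates of $\psi_{\rm nie}$.

**Theorem 3.** *If $a_0\ge1/B$ and $a_0^2\Delta\ge K$, then along every sequence of models in $\mathcal P(a_0)$,*
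$$\sqrt k\,(\bar\psi-\psi_{\rm nie})/\hat s\ \to\ t_{k-1}\quad\text{in distribution}.$$

With informative covariates, the class includes models in which treatment has no effect on position. Theorem 3 then gives a valid test of the hypothesis that homophily is only a confounder.

### 3.2 Optimality

**Theorem 4.** *Let $d\ge2$, with $p\ge d$ in the case of informative covariates. Let $B$ be sufficiently large in terms of $d$ and $p$, and write*
$$\mathcal R=\inf_{\hat\psi}\sup_{\mathcal P(a_0)}E(\hat\psi-\psi_{\rm nie})^2.$$

*(a) For every $\Delta\le n$, we have $\mathcal R\ge c\min\{1,\ 1/(a_0^2n)\}$.*

*(b) If $a_0^2\Delta\le c$, then $\mathcal R\ge c\min\{1,\ 1/(a_0^4n)\}$.*

Part (a) shows that the rate for $\psi_{\rm nie}$ in Theorem 2 is minimax. Part (b) shows that, when $a_0\to0$ and $a_0^2n\to\infty$, no estimator attains this rate at degrees much below $a_0^{-2}$. For $n^{-1/2}\ll a_0\le n^{-1/4}$, uniformly consistent estimation is possible when $a_0^2\Delta\ge K$ and impossible when $a_0^2\Delta\le c$.

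## 4 Discussion

We draw three conclusions.

**The causal role of homophily can be learned from one network.** When old ties survive, the network records two periods at once. This is enough to estimate mediation while adjusting for confounding by the same latent trait.

**The cost is set by the share of old ties.** The error in the indirect effect scales as $1/a$, and the degree needed for this rate scales as $1/a^2$. A survey taken long after treatment may have lost the information that separates the two pathways.

**The remaining assumptions are substantive.** We assume one treatment date, a common persistence for all pairs, no peer effects, and no unmeasured mediator–outcome confounding. The method does not apply to treatments that precede every tie. Our rates are for linear outcomes with known $d$, and we have not determined the exact rate below the degree threshold. Finite-sample performance remains to be studied.

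## Appendix A. Proofs of the Identification Results

### A.1 Supporting Lemmas

The first lemma is the familiar identifiability of dot product graphs, with node attributes included.

**Lemma 1.** *For two observationally equivalent models satisfying Assumption 1, there is a linear isometry $Q$ from the closed span of $\operatorname{supp}Z$ onto that of $\operatorname{supp}Z'$ such that $(C',T',Y',Z')$ has the law of $(C,T,Y,QZ)$.*

*Proof.* Let $\Sigma_Z=E[Z\otimes Z]$, so that $0\preceq\Sigma_Z\preceq I$. Fix $i,j$, possibly equal, and $r\ge2$. Average $A_{il_1}A_{l_1l_2}\cdots A_{l_rj}$ over distinct $l_1,\dots,l_r\le n$ outside $\{i,j\}$. Given $Z_i,Z_j$, each term has mean $\rho^{r+1}\langle Z_i,\Sigma_Z^rZ_j\rangle$, and terms with disjoint interior nodes are independent. The average therefore converges to this mean in $L^2$.

The polynomial $1-(1-t^2)^q$ contains only powers $t^r$ with $r\ge2$. As $q\to\infty$, its value at $\Sigma_Z$ converges strongly to the projection onto the closure of the range of $\Sigma_Z$. This subspace contains $Z$ almost surely. So $\langle Z_i,Z_j\rangle$ is an iterated limit in probability of statistics that do not depend on the model.

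The infinite Gram array and the attributes thus have the same joint law in both models. Couple the models so that they coincide. Almost surely, $Z_i\mapsto Z_i'$ extends to a linear isometry of the closed spans. Also almost surely, each sample is dense in its support and both empirical laws converge weakly to their population laws. Any realization with these properties supplies $Q$. ∎

Suppose now that $\operatorname{supp}(U,X)=\mathcal X\times\mathcal X$. Fix $z_0\in\operatorname{supp}Z$ and put $\mathcal Z=\operatorname{supp}Z-z_0$. The closed span $\mathcal E$ of $\mathcal Z$ is the direct sum of two copies of the closed span of $\mathcal X-\mathcal X$. Let $\Pi$ project onto the first copy. Say that an orthogonal projection $\Pi'$ on $\mathcal E$ *splits* $\mathcal Z$ if $\mathcal Z=\Pi'\mathcal Z+(I-\Pi')\mathcal Z$. The projection $\Pi$ does so.

**Lemma 2.** *If $\mathcal X$ is bounded and irreducible, the only orthogonal projections that split $\mathcal Z$ are $0$, $\Pi$, $I-\Pi$ and $I$.*

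*Proof.* The width $w(v)=\sup_{z,z'\in\mathcal Z}\langle v,z-z'\rangle$ is a norm on $\mathcal E$. If $\Pi'$ splits $\mathcal Z$, then
$$w(v)=w(\Pi'v)+w(v-\Pi'v),$$
and the same identity holds for $\Pi$.

We use the classical argument for $L$-projections. Take $v$ in the range of $\Pi'$ and set $r=(I-\Pi')\Pi v$. Then $(I-\Pi')(v-\Pi v)=-r$, so
$$w(v)=w(\Pi v)+w(v-\Pi v)=w(\Pi'\Pi v)+w(v-\Pi'\Pi v)+2w(r)\ge w(v)+2w(r).$$
Hence $r=0$, and $\Pi$ preserves the range of $\Pi'$. Being self-adjoint, $\Pi$ commutes with $\Pi'$.

Apply $\Pi$ to the splitting by $\Pi'$:
$$\Pi\mathcal Z=\Pi\Pi'\mathcal Z+\Pi(I-\Pi')\mathcal Z.$$
The summands contain $0$ and lie in orthogonal subspaces. The left side is a scaled translate of $\mathcal X$, so one summand is $\{0\}$. Since $\mathcal Z$ spans $\mathcal E$, we get $\Pi\Pi'\in\{0,\Pi\}$. In the same way, $(I-\Pi)\Pi'\in\{0,I-\Pi\}$. Adding the two proves the claim. ∎

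### A.2 Proof of Theorem 1

(a) By Assumption 3, the law of $(U,X)$ given $T=1$ has the same null sets as the product of the laws of $U$ and $X$. So $(U,X)$ has support $\mathcal X\times\mathcal X$, and likewise in the second model.

Take $Q$ from Lemma 1. It maps $\operatorname{supp}Z$ onto $\operatorname{supp}Z'$, so $\mathcal X'$ has at least two points. Pull back the first-block projection of the second model through $Q$. The result splits $\mathcal Z$ and is neither $0$ nor $I$. By Lemma 2, it is $\Pi$ or $I-\Pi$.

Couple the models by $Z'=QZ$. In the first case, $\sqrt{a'}\,U'$ is an affine isometric image of $\sqrt a\,U$, and $\sqrt{1-a'}\,X'$ is one of $\sqrt{1-a}\,X$. Comparing squared diameters gives
$$a'\operatorname{diam}^2\mathcal X'=a\operatorname{diam}^2\mathcal X,\qquad(1-a')\operatorname{diam}^2\mathcal X'=(1-a)\operatorname{diam}^2\mathcal X.$$
Thus $a'=a$, and the first alternative holds. The case $I-\Pi$ gives the second alternative in the same way.

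(b) Assumption 2 gives $E[Y\mid T,C,U,X]=\mu(T,X,C)$. By Assumption 3, this determines $\mu(1,\cdot,\cdot)$ almost everywhere for the product of $F$ and the law of $C$. That product dominates the law of $(X,C)$ given $T=0$. Latent ignorability then gives
$$\psi_{\rm nie}=E\big[\,Y-E\{\mu(1,X,C)\mid U,C,T=0\}\ \big|\ T=1\big],$$
$$\psi_{\rm nde}=E\big[\,E\{\mu(1,X,C)-Y\mid U,C,T=0\}\ \big|\ T=1\big].$$
Both expressions are unchanged by one-to-one transformations of $U$ and of $X$. So the effects agree under the first alternative.

If $E[Y\mid T=1,C,Z]$ is a function of $C$ alone, the same holds in the second model by Lemma 1. The first formula then gives $\psi_{\rm nie}=\psi_{\rm nie}'=0$.

Otherwise, suppose that the second alternative holds. Assumption 2 for the second model makes $\mu(1,X,C)$ a function of $(U,C)$ on $\{T=1\}$. Given $(U,C,T=1)$, the law of $X$ has the same null sets as $F$. So $\mu(1,\cdot,C)$ is almost surely constant $F$-almost everywhere. This makes $E[Y\mid T=1,C,Z]$ a function of $C$ alone, a contradiction. ∎

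### A.3 Proofs of Corollary 1 and Propositions 1 and 2

*Proof of Corollary 1.* The set $\{Q_n^\top\hat Z_i\}$ converges in probability to $\operatorname{supp}Z$ in Hausdorff distance. The criterion is Lipschitz in this distance, uniformly over projections. After rotation by $Q_n^\top$, it therefore converges uniformly to the same criterion evaluated on $\operatorname{supp}Z$.

The limit is continuous on the compact set of rank-$d$ projections, and it vanishes exactly at those that split $\mathcal Z$. Here $\mathcal E=\mathbb R^{2d}$, so by Lemma 2 these are $\Pi$ and $I-\Pi$. ∎

*Proof of Proposition 1.* The span in question lies in the closed subspace $\{(\sqrt a\,x,\sqrt{1-a}\,x):x\in\mathcal H\}$. If $Z$ belongs to this subspace, then $X=U$. Conversely, suppose $X=U$. The law of $U$ has the same support as its law given $T=0$, so the same holds for $Z$. ∎

*Proof of Proposition 2.* Let $H=\xi$ under stable positions and $H=C$ under informative covariates. In both cases $\operatorname{Cov}(X-U,H\mid T=0)=0$, and $\operatorname{Cov}(U,H\mid T=0)$ has rank $d$. Hence the columns of $N$ span $L\{(x,x):x\in\mathbb R^d\}$.

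The expressions in (1) do not depend on $L$ or on the choice of basis. Take $L=I$ and $N=(I_d,I_d)^\top$. Then $G=J$, $b=(0,\beta_x)$ and $N^\top GN=I_d$, so
$$b^\top\Gamma b=|\beta_x|^2,\qquad b^\top G^{-1}b=|\beta_x|^2/(1-a).$$
This gives the formula for $a$.

Next, $\Gamma G$ maps $(u,x)$ to $(v,v)$ with $v=au+(1-a)x$, and $x-v=a(x-u)$. Therefore
$$b^\top(I-\Gamma G)m=a\,\beta_x^\top\{E[X-U\mid T=1]-E[X-U\mid T=0]\}.\tag{2}$$
By parallel trends, the expression in braces equals $E[X(1)-X(0)\mid T=1]$. Assumption 2 and linearity give $\psi_{\rm nie}=\beta_x^\top E[X(1)-X(0)\mid T=1]$ and $\psi_{\rm nde}=\beta_t$. ∎

## Appendix B. Proofs of Theorems 2 and 3

Assumption 4 implies that the second moment matrix of $(1,T,C,\xi)$ has eigenvalues in $[c,1/c]$. The constant $K$ is chosen last, and no other constant depends on it.

### B.1 The Pilot Embeddings

We use the following case of the main theorem of Le, Levina and Vershynin (2017). Consider a graph on $n_0$ nodes with independent edges of probabilities $p_{ij}$, and let $d_0=n_0\max p_{ij}$. With probability at least $1-1/n_0$, the following holds for every set of at most $10n_0/d_0$ nodes. If deleting the edges at those nodes leaves an adjacency matrix $\tilde A$ with maximum degree $d_1$, then $\|\tilde A-EA\|\lesssim\sqrt{d_0}+\sqrt{d_1}$.

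By *the pilots* we mean the node variables and internal edges of $S$ and of $S'$.

**Lemma 3.** *Suppose $a^2\Delta\ge K$. Outside an event of probability $\lesssim1/n$ determined by the pilots, there is a matrix $L$, also determined by the pilots, with singular values in $[c,1/c]$ and the following property. Given the pilots and the variables of node $i\in\mathcal I$,*
$$E\zeta_i=L\xi_i,\qquad E|\zeta_i|^2\lesssim1.$$
*If $a\ge1/B$, then also $E|\zeta_i|^4\lesssim1$. The same statements hold for $\zeta_i'$ with a matrix $L'$.*

*Proof.* Let $q=\lceil10n_0/\Delta\rceil$. If $q$ given nodes all have degree above $2\Delta$ in $S$, then more than $q\Delta$ edges touch them. The expected number is at most $q\Delta/3$. By the Chernoff bound and a union bound, such a set exists with probability at most
$$\binom{n_0}{q}(e/3)^{q\Delta}\le\{\Delta(e/3)^\Delta\}^q\le e^{-cn}.$$
Since $d_0\le\Delta$, the cited theorem applies to the matrix $\tilde A$ produced in Definition 3.

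Let $\Xi$ have rows $\xi_j^\top$, $j\in S$. Put $P=\rho\,\Xi J\Xi^\top$ and $W=\tilde A-P$. The diagonal of $P$ has norm at most one. Using Chebyshev's inequality for $\Xi^\top\Xi/n_0$, we find that outside an event of probability $\lesssim1/n$,
$$\|W\|\lesssim\sqrt\Delta,\qquad cI\preceq\Xi^\top\Xi/n_0\preceq I/c.$$
The $2d$ nonzero eigenvalues of $P$ are then at least $ca\Delta$. For large $K$, Weyl's inequality gives $\hat\Lambda\succeq ca\Delta I$ and $\|\hat\Lambda^{-1}\|\|W\|\le1/2$.

Let $O=\Xi(\Xi^\top\Xi)^{-1/2}$. The conditional mean of $\zeta_i$ is $L\xi_i$, where
$$L=\sqrt{n_0}\,\rho\,\hat\Lambda^{-1}\hat O^\top\Xi J=\hat\Lambda^{-1}\hat O^\top P\,O\,(\Xi^\top\Xi/n_0)^{-1/2}.$$
The matrix $\hat\Lambda^{-1}\hat O^\top P=\hat O^\top-\hat\Lambda^{-1}\hat O^\top W$ has singular values in $[1/2,3/2]$. Multiplying it by $O$ preserves them, because $P=POO^\top$. This proves the claim about $L$. Independence of the edges gives
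$$E|\zeta_i-L\xi_i|^2\le2d\,\rho n_0\|\hat\Lambda^{-1}\|^2\lesssim\frac1{a^2\Delta}\le1.$$

Now let $a\ge1/B$. Let $u$ be a column of $\hat O$, with eigenvalue $\lambda\ge c\Delta$. From $(\lambda I-W)u=Pu$ we obtain
$$u=\sum_{r\ge0}(W/\lambda)^rPu/\lambda.$$
The absolute row sums of $W$ are at most $3\Delta$, and the entries of $Pu$ are at most $\rho\sqrt{n_0}$ in absolute value. So, for a constant $c_1$, the $r$-th term has $\ell_\infty$ norm $\lesssim c_1^rn_0^{-1/2}$ and $\ell_2$ norm $\lesssim(c_1/\sqrt K)^r$.

The $\ell_4$ norm is at most the geometric mean of these two bounds. Summing over $r$ gives $\|u\|_4^4\lesssim1/n_0$ for large $K$. Rosenthal's inequality now yields
$$E|\zeta_i|^4\lesssim1+\rho n_0^2\Delta^{-4}n_0^{-1}\lesssim1.\qquad∎$$

### B.2 Proof of Theorem 2

The estimators and their targets are bounded, so the exceptional event of Lemma 3 contributes $\lesssim1/n$ to each risk. Condition on pilots outside this event.

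The *node records* $(C_i,T_i,Y_i,\xi_i,\zeta_i,\zeta_i')$, $i\in\mathcal I$, are then i.i.d. Given the node variables, $\zeta_i$ and $\zeta_i'$ are independent, because they use disjoint edges.

**Moments.** Let $\hat\tau$ collect $\hat H$ and the averages of $D_i'D_i^\top$, $T_iD_i'D_i^\top$ and $D_i'Y_i$. Write $\tau=E\hat\tau$. The estimators are functions of $\hat\tau$.

By Lemma 3, the three averages have variance $\lesssim1/n$. For $\hat H$, write $A_{ij}=P_{ij}+(A_{ij}-P_{ij})$. The first part is a U-statistic with kernel $(\xi_i^\top J\xi_j)\zeta_i'\zeta_j'^\top$. This kernel has bounded second moment, so the variance is $\lesssim1/n$. The second part is centered given the records and has variance $\lesssim1/(n^2\rho)$. Hence
$$E|\hat\tau-\tau|^2\lesssim1/n.\tag{3}$$

**Value at $\tau$.** Let $\Sigma=E\xi\xi^\top$. Then $E\hat M=L'\Sigma L^\top$ and $E\hat H=L'\Sigma J\Sigma L'^\top$. So step 2 of Definition 4, evaluated at $\tau$, returns $G=L^{-\top}JL^{-1}$. Step 1 returns $\beta_t$ and $b=L^{-\top}(0,\beta_x)$, and step 3 returns $m$.

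The matrix in step 4 becomes $L\operatorname{Cov}(\xi\mid T=0)L'^\top$ or $L\operatorname{Cov}(\xi,C\mid T=0)$. It has rank $d$, its column space is that of $N$, and $\sigma_d\ge c$. By Proposition 2, the estimators evaluated at $\tau$ equal their targets.

**Stability.** On a ball of radius $c$ about $\tau$, the matrices inverted in steps 1 and 2 are well conditioned, and step 4 has a singular value gap. We also have $N^\top GN\succeq cI$ for orthonormal $N$, because $z^\top Gz=|x|^2$ when $z=L(x,x)$. Thus
$$\hat\beta_t,\quad\hat b,\quad\hat G,\quad\hat b^\top\hat\Gamma\hat b,\quad\hat b^\top(I-\hat\Gamma\hat G)\hat m$$
have bounded first and second derivatives in $\hat\tau$ on such a ball.

It remains to handle $\hat G^{-1}$. Since $G\succeq caI$, we have $\|\hat G^{-1}\|\lesssim1/a$ on a ball of radius $ca$. The vector $G^{-1}b=L(0,\beta_x)/(1-a)$ is bounded. On the smaller ball, so is
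$$h:=\hat G^{-1}\hat b=G^{-1}b+\hat G^{-1}\{(\hat b-b)-(\hat G-G)G^{-1}b\}.$$
The differential of $\hat b^\top\hat G^{-1}\hat b$ is $2h^\top\mathrm d\hat b-h^\top(\mathrm d\hat G)h$, which is therefore bounded. Its value at $\tau$ is at least $B^{-2}$.

It follows that $\hat a$ has bounded gradient on a ball of radius $ca$. After decreasing $c$, we have $\hat a\ge a/2$ there. On the same ball, the numerator $\hat b^\top(I-\hat\Gamma\hat G)\hat m$ is $\lesssim a$ in absolute value, by (2). The quotient rule gives
$$|\hat\psi_{\rm nie}-\psi_{\rm nie}|\lesssim|\hat\tau-\tau|/a.$$
This bound also holds outside the ball, because the left side is at most $5B$. Likewise, $|\hat\psi_{\rm nde}-\psi_{\rm nde}|\lesssim|\hat\tau-\tau|$ everywhere. Now apply (3). ∎

### B.3 Proof of Theorem 3

Condition on any sequence of pilots outside the exceptional event. Consider one batch, of size $n_1$. Let $\Psi$ be the map from $\hat\tau$ to the estimate, and put $v=\nabla\Psi(\tau)$. Since $a\ge1/B$, the first two derivatives of $\Psi$ are bounded on a fixed ball. By (3),
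$$\sqrt{n_1}\{\Psi(\hat\tau)-\psi_{\rm nie}\}=\sqrt{n_1}\,v^\top(\hat\tau-\tau)+o_P(1).$$

The Hoeffding decomposition gives
$$\hat\tau-\tau=\frac1{n_1}\sum_i\phi_i+e+O_P(1/n).$$
The $\phi_i$ are centered i.i.d. functions of the records, with bounded fourth moments by Lemma 3. The term $e$ is the part of $\hat H$ involving $A_{ij}-P_{ij}$.

Given the records, $\sqrt{n_1}\,v^\top e$ is a sum of independent centered variables. Their fourth moments sum to $O_P(1/(n\Delta^3))$. The conditional variance is a U-statistic whose kernel is $\lesssim|\zeta_i'|^2|\zeta_j'|^2/\Delta$, so it differs from its mean $s_e^2$ by $o_P(1)$. The conditional characteristic function is therefore $\exp(-t^2s_e^2/2)+o_P(1)$.

Lyapunov's bound applies to the sum of the $v^\top\phi_i$, which is a function of the records. Hence the characteristic function of $\sqrt{n_1}\,v^\top(\hat\tau-\tau)$ is
$$\exp(-t^2s_n^2/2)+o(1),\qquad s_n^2=\operatorname{Var}(v^\top\phi_1)+s_e^2\lesssim1.$$

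To bound $s_n$ below, let
$$g=T\,\beta_x^\top\{X-U-E[X-U\mid T=1]\}.$$
Tilt the law of the node variables by $1+\epsilon g$, keeping the pilots fixed. The resulting moment vector $\tau_\epsilon$ has derivative $E[\phi_1g]$ at $\epsilon=0$.

The tilt preserves $P(T=1)$, the law of untreated nodes, and $E[Y\mid T,C,\xi]$. So it leaves $b$, $G$ and $N$ unchanged. Differentiating the algebraic identity (2) gives
$$E[v^\top\phi_1\,g]=\frac{\mathrm d}{\mathrm d\epsilon}\Psi(\tau_\epsilon)\Big|_{\epsilon=0}=\operatorname{Var}\{\beta_x^\top(X-U)\mid T=1\}\ge c.$$
Since $|g|\le4B$, Cauchy–Schwarz yields $s_n\ge c$.

Given the pilots, the $k$ batch estimates are i.i.d. After centering at $\psi_{\rm nie}$ and scaling by $\sqrt{n_1}/s_n$, they converge jointly to independent standard normals. The continuous mapping theorem gives the conditional $t_{k-1}$ limit. This holds along every admissible sequence of pilots, so it also holds unconditionally. ∎

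## Appendix C. Proof of Theorem 4

### C.1 A Family of Models with the Same Network

Let $\kappa>0$ be a small constant depending on $d$, and let $e_1$ be the first coordinate vector. Draw independently:

- $T$, Bernoulli with mean $1/2$;
- $V$, uniform on the ball of radius $\kappa$ about $e_1/2$;
- $s$, uniform on $\{-1,1\}^d$.

Put $R=\kappa T(e_1+s)$. Let $C$ be independent uniform noise on the unit ball. If $p\ge d$, add $V$ to its first $d$ coordinates.

For $y\in[0,1]$, define the persistence $a_y$ by
$$\frac{a_y}{1-a_y}=(1+y^2)\frac{a_0}{1-a_0}.$$
Then $a_0\le a_y\le\min(2a_0,2/3)$. Let $Q_y$ be an orthogonal matrix with first row $(1,y,0,\dots,0)/\sqrt{1+y^2}$, and set
$$\delta=\frac{a_0\sqrt{1+y^2}}{a_y}\,Q_yR,\qquad U=X(0)=V-(1-a_y)\delta,\qquad X(1)=V+a_y\delta.$$
Using independent randomness, let $Y(t,x)\in\{-1,1\}$ have mean $x_1/2$.

For small $\kappa$, all positions lie within $1/100$ of $e_1/2$. The linear map $(V,R)\mapsto(U,X)$ and its inverse are bounded uniformly in $y$ and $a_0$. So each model belongs to $\mathcal P(a_0)$ when $B$ is large. Direct calculation gives
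$$P_{ij}=\rho\{V_i^\top V_j+a_0(1-a_0)R_i^\top R_j\},\tag{4}$$
$$E[Y\mid C,T,V,s]=\tfrac12\{V_1+a_0(R_1+yR_2)\},\tag{5}$$
$$\psi_{\rm nie}(y)=\frac{\kappa a_0}{2a_y}=\frac\kappa2\Big(a_0+\frac{1-a_0}{1+y^2}\Big).$$
In particular,
$$|\psi_{\rm nie}(y)-\psi_{\rm nie}(y')|\ge\kappa|y^2-y'^2|/16.\tag{6}$$

By Le Cam's two-point inequality, $\mathcal R\ge c\,|\psi_{\rm nie}(y)-\psi_{\rm nie}(y')|^2$ whenever the two data laws are within $1/2$ in total variation. Revealing extra variables can only increase this distance.

### C.2 Proof of Part (a)

Reveal all $V_i$ and $s_i$. By (4), the law of everything except the outcomes does not depend on $y$. By (5), the outcome means lie in $[-1/2,1/2]$ and differ between two models by at most $\kappa a_0|y-y'|/2$. The Kullback–Leibler divergence is thus $\lesssim na_0^2(y-y')^2$.

Take $y=1$ and $y'=1-c\min\{1,1/(a_0\sqrt n)\}$. Pinsker's inequality and (6) give the claim. ∎

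### C.3 Proof of Part (b)

We use a second moment argument of the kind in Mossel et al. (2015). Reveal and condition on all $C_i,T_i,V_i$ and all coordinates of $s_i$ except the second. Their law does not depend on $y$. Call the hidden coordinate $\varepsilon_i$.

For treated nodes, (4) and (5) take the form
$$P_{ij}=p_{ij}+\rho\eta\,\varepsilon_i\varepsilon_j,\qquad E[Y_i\mid\varepsilon_i]=m_i+h\varepsilon_i,$$
where $\eta=a_0(1-a_0)\kappa^2$ and $h=a_0\kappa y/2$. The quantities $p_{ij}\in[\rho/8,\rho/2]$ and $m_i\in[-1/2,1/2]$ are functions of the revealed variables and do not depend on $y$. No other edge or outcome depends on $y$ or on the hidden signs.

Let $\mathbb P_y$ be the conditional law of the data. Let $\mathbb Q$ be the law obtained by dropping the terms in $\eta$ and $h$. With independent uniform signs $r_i$, and products over treated nodes,
$$1+\chi^2(\mathbb P_y\,\|\,\mathbb Q)=E\prod_{i<j}\Big(1+\frac{\rho^2\eta^2r_ir_j}{p_{ij}(1-p_{ij})}\Big)\prod_i\Big(1+\frac{h^2r_i}{1-m_i^2}\Big).$$

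Every monomial in the $r_i$ has nonnegative expectation. We may therefore increase the two kinds of coefficient to $16\rho\eta^2$ and $2h^2$, both of which are below one. Put $\bar r=\sum_ir_i$. The inequality $1+x\le e^x$, Cauchy–Schwarz and the sub-Gaussian bounds for $\bar r$ give
$$1+\chi^2(\mathbb P_y\,\|\,\mathbb Q)\le E\exp(8\rho\eta^2\bar r^2+2h^2\bar r)\le(1-32\Delta\eta^2)^{-1/4}e^{4nh^4}.$$

Suppose $a_0^2\Delta\le c$, and take $y^2=c\min\{1,1/(a_0^2\sqrt n)\}$. For small $c$, both $\mathbb P_0$ and $\mathbb P_y$ have $\chi^2$ divergence at most $1/4$ from $\mathbb Q$. Each is then within $1/4$ of $\mathbb Q$ in total variation, so they are within $1/2$ of each other. This holds for every value of the revealed variables, and (6) completes the proof. ∎
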